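# Memory Can Reverse Q-Conditioning: Sharp Limits for Offline Goal-conditioned RL with Gaussian Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

QHyer pairs a critic that sees one state–action pair with an actor that sees a history. The design targets non-Markovian data, but its guarantees concern an actor without history. We determine how far this pairing can be trusted in a solvable model: a deterministic point mass with small steps, stationary Gaussian behavior, an arbitrarily small jitter on the Q-token, and every network at its population optimum.

In this model, memory can reverse the policy. For one planar behavior with three steps of memory, the memoryless actor reaches a nearby goal. An actor that remembers three or more actions moves in exactly the opposite direction and never arrives. For behavior with $T$ steps of memory and spectrum within $1\pm\epsilon$ of white noise, an actor that captures this memory is deflected by a worst-case angle of $\min\{\pi,\epsilon\log T/\pi\}+o(1)$ as $\epsilon\to0$. Finally, in dimension at least two and for discounts near one, a Monte Carlo critic ensures progress on every behavior in the model if and only if its window is at least as long as the actor's.

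## 1 Introduction

Offline goal-conditioned reinforcement learning (GCRL) learns to reach goals from logged trajectories. The policies that produce these logs often have memory. The `play` datasets of OGBench, for example, contain temporally correlated noise (Park et al., 2025). QHyer (Lei et al., 2026) addresses such data with two components. A Monte Carlo critic $\log p_+(g\mid s,a)$ replaces the return-to-go (RTG) token of Decision Transformer (Chen et al., 2021). A sequence model reads the recent history, predicts an upper expectile of this token, and generates an action conditioned on the prediction. Lei et al. argue that the two components are complementary.

Their theory does not cover the combination. Like that of Liu et al. (2025), it treats an actor that sees only the current state, goal, stage and token. The natural improvement is a guarantee for the deployed actor, which has history and continuous actions. At a minimum, with infinite data and an exact critic, this actor should approach the goal whenever its memoryless version does.

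We show that even this guarantee fails, and we locate the boundary of the failure. We solve the closed loop for a point mass with small steps and stationary Gaussian behavior. The model keeps hindsight relabeling, goal denoising, log-density tokens and expectile regression, and adds a small token jitter. Within it, we prove that (i) three steps of memory can exactly reverse the velocity produced by any smooth state–action critic; (ii) at a fixed discount, data within $\epsilon$ of white noise first admits motion away from the goal when the memory shared by behavior and actor reaches $\exp((\pi^2/2+o(1))/\epsilon)$; and (iii) for discounts near one, the shortest critic window that is always safe equals the actor's window.

Earlier counterexamples for conditional imitation rely on random transitions, missing trajectories or prompts outside the support (Appendix A). Here the dynamics are deterministic, every history and prompt lies in the support, and the same critic succeeds once the actor's memory is removed.

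## 2 Background

### 2.1 Offline GCRL with Gaussian Behavior

States lie on the torus $\mathbb R^d/\mathbb Z^d$, actions lie in $\mathbb R^d$, and
$$s_{t+1}=s_t+\eta a_t$$
for a step size $\eta>0$. A **behavior** is a centered stationary Gaussian sequence $(a_t)_{t\in\mathbb Z}$. Its covariances are $R_j=\mathbb E[a_{t+j}a_t^\top]$. We require the spectral density $W(z)=\sum_jR_jz^j$ to be bounded above and below by positive multiples of $I$ on $|z|=1$. In the data, $s_0$ is uniform and independent of the actions.

Let $h_t=(a_{t-K},\dots,a_{t-1})$ be a window of $K\ge0$ past actions. Write the prediction residual as
$$\xi_t=a_t-\mathbb E[a_t\mid h_t]=\sum_{j=0}^KA_ja_{t-j},\qquad A(z)=\sum_{j=0}^KA_jz^j,\qquad \Sigma=\operatorname{Cov}(\xi_t).$$
The behavior has **order at most $T$** if the residual for $K=T$ is independent of the whole past. In that case $A$ and $\Sigma$ are the same for all $K\ge T$. The behavior is **$\epsilon$-white** if $\|W-I\|\le\epsilon$ almost everywhere.

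### 2.2 Q-Value Tokens

Hindsight relabeling draws $J$ with $\Pr(J=j)=(1-\gamma)\gamma^j$ and sets
$$g=s_t+\eta S+\text{noise},\qquad S=a_t+\dots+a_{t+J}.$$
The noise is QHyer's goal denoising. It has a fixed wrapped Gaussian density $\varphi$. For a given goal, let $U(s)=\log\varphi(g-s)$. This function is smooth and has a unique, nondegenerate maximum at $g$.

The exact Monte Carlo critic with window $L$ is
$$Q_t^{(L)}=\log\mathbb E\big[e^{U(s+\eta S)}\mid a_{t-L},\dots,a_t\big]\quad\text{at } s=s_t. \tag{1}$$
QHyer uses $Q^{(0)}_t=\log p_+(g\mid s_t,a_t)$. For $L=\infty$ we condition on all actions, including future ones. This gives the logarithm of the discounted RTG for the reward $(1-\gamma)e^U$.

More generally, a token is **regular** if it is a function of the state, goal and actions satisfying
$$Q_t=c_\eta(s_t)+\eta\,q(s_t)^\top Z_t+O(\eta^2). \tag{2}$$
Here $q$ is smooth, and $Z_t\in\mathbb R^d$ is a fixed, time-invariant linear function of the actions. The remainder is measured in conditional $L^2$ given $h_t$ under the behavior, uniformly over states and bounded sets of $h_t$.

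A **state–action token with slope $q$** is a regular token with $Z_t=a_t$. One example is $V(s_t+\eta a_t)$ for any smooth $V$. By Lemma B.1, all tokens in (1) are regular, and QHyer's is a state–action token with
$$q=C^\top\nabla U,\qquad C=\sum_{j\ge0}\gamma^jR_jR_0^{-1}. \tag{3}$$

### 2.3 Sequence Modeling at the Population Optimum

Fix $\tau\in(1/2,1)$ and $\delta>0$. We train on $\widetilde Q_t=Q_t+\eta\delta\zeta_t$, where the $\zeta_t$ are independent standard normals. This jitter is our addition. It makes conditioning on a token value unambiguous, and $\delta$ may be arbitrarily small.

The **window-$K$ actor** follows QHyer's two-stage inference, using the exact law of the relabeled data:

1. Compute the $\tau$-expectile $\widehat Q$ of $\widetilde Q_t$ given $(s_t,g,h_t)$.
2. Play $\mathbb E[a_t\mid s_t,g,h_t,\widetilde Q_t=\widehat Q]$.

These outputs minimize the population expectile loss and the squared or Gaussian action loss. Rollouts start with a window of zero actions.

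The states in the window are determined by $(s_t,h_t)$. Past $Q^{(0)}$ tokens are determined by $(s_t,g,h_t)$, up to independent jitter. Adding either to the context, as QHyer does, changes nothing. For other critics, the actor receives only the current token.

## 3 How Memory Reverses Q-Conditioning

### 3.1 Limitation 1: The Actor Extrapolates Its Own Corrections

**The Mechanism.** The actor plays the behavior's forecast $\mathbb E[a_t\mid h_t]$ plus a correction $u$ that raises the token. One step later, it treats the corrected action as behavior data and extrapolates from it. Its actions therefore obey $\sum_jA_ja_{t-j}\approx u$, and a sustained correction produces the velocity $A(1)^{-1}u$. A state–action critic evaluates $u$ without accounting for this matrix.

**An Example from Ordinary Smoothed Noise.** Identify $\mathbb R^2$ with $\mathbb C$. Consider the order-three behavior with $\Sigma=I$ and
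$$A(z)=(1-\lambda z)^3,\qquad \lambda=\tfrac{\sqrt3}{2}e^{-i\pi/6}. \tag{4}$$
Since $1-\lambda=\frac12e^{i\pi/3}$, we have $A(1)=-1/8$. This is the world-frame thrust of a body that spins once every twelve steps. Each of its two thrusters is driven by independent white noise passed through three exponential filters with coefficient $\sqrt3/2$.

### 3.2 Limitation 2: Weak Correlations Accumulate Across Time Scales

Under $\epsilon$-white behavior, the past explains only an $O(\epsilon^2)$ fraction of the variance of an action. History therefore has almost no effect on the prediction loss. However, each doubling of the memory can rotate $A(1)$ by a further angle of order $\epsilon$. We determine the exact worst-case rate, which is the same in every dimension $d\ge2$.

### 3.3 Theoretical Analysis

**Setup.** All results concern the model of Section 2, with $\gamma\in(0,1)$, $\tau\in(1/2,1)$ and $\delta>0$. The limit $\eta\to0$ is taken with everything else fixed. Let $\kappa_\tau>0$ be the $\tau$-expectile of a standard normal.

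**Theorem 3.1 (Closed-Loop Velocity).** *For a regular token, define*
$$v_K(s)=\kappa_\tau\,\frac{A(1)^{-1}\,\mathbb E[\xi_tZ_t^\top]\,q(s)}{\sqrt{\operatorname{Var}(q(s)^\top Z_t\mid h_t)+\delta^2}}. \tag{5}$$
*Fix $H>0$. Over any $H/\eta$ consecutive steps, the window-$K$ rollout stays within $O(\eta)$ of the solution of $\dot s=v_K(s)$ from the same point, where each step counts as time $\eta$. The constant does not depend on where these steps begin.*

For a state–action token, $v_K$ is thus a positive multiple of $A(1)^{-1}\Sigma q$. We say that the actor **makes progress** if $\nabla U^\top v_K>0$ wherever $\nabla U\ne0$.

**Theorem 3.2 (Exact Reversal).** *Take the behavior (4) and any $K\ge3$.*

*(a) For every state–action token, $v_K(s)=-c(s)v_0(s)$ with $c(s)>0$.*

*(b) Use QHyer's critic. Let $s_0\neq g$ be close enough to $g$ that $g$ is the only critical point in $\{U\ge U(s_0)\}$. Let the goal region be $\{U\ge u^\star\}$, where $U(s_0)<u^\star<U(g)$. For all sufficiently small $\eta$, the memoryless actor enters this region in $O(1/\eta)$ steps, and the window-$K$ actor never enters it.*

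One could compensate by flipping the critic's slope. Learning when to do so from hindsight samples can take exponentially many samples in the memory length.

**Corollary 3.3 (Lower Bound for Every Critic Learner).** *Let $n\ge1$ and $K\ge3n$. Suppose a learner receives $N$ independent samples $(s_t,a_t,s_{t+1},g)$ and outputs the slope of a state–action token at a given state and goal. There are two fixed planar behaviors of order at most $3n$ such that, on at least one, $\nabla U^\top v_K\le0$ at that state with probability at least $(1-N\gamma^n)/2$.*

Let $\Theta_d(\epsilon,T)$ be the supremum of the angle between $v_T$ and $v_0$. The supremum is over $\epsilon$-white behaviors of order at most $T$ in dimension $d$, and over state–action tokens with nonzero slope.

**Theorem 3.4 (Sharp Tolerance to Non-Markovian Data).**

*(a) As $\epsilon\to0$, uniformly in $T\ge2$ and $d\ge2$,*
$$\Theta_d(\epsilon,T)=\min\Big\{\pi,\ \frac{\epsilon\log T}{\pi}\Big\}+O\big(\epsilon\log\log(1/\epsilon)\big).$$

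*(b) Fix $\gamma$ and $d\ge2$, and use QHyer's critic. Let $T^\star(\epsilon)$ be the least $T$ for which the window-$T$ actor fails to make progress on some $\epsilon$-white behavior of order at most $T$. Then $\epsilon\log T^\star(\epsilon)\to\pi^2/2$.*

*(c) Fix $\gamma$ and $c<\pi^2/8$, and use QHyer's critic. For small $\epsilon$, every window $K\le e^{c/\epsilon}$ makes progress on every $\epsilon$-white behavior, whatever its order.*

The last theorem determines how much history the critic needs.

**Theorem 3.5 (The Critic's Window Must Cover the Actor's).** *Pair the token $Q^{(L)}$ with the window-$K$ actor.*

*(a) Let $L\ge K$, allowing $L=\infty$. For every behavior, the actor makes progress for all $\gamma$ sufficiently close to one. If $K=0$, it does so for every $\gamma$. On the range $L\ge K$, the direction of $v_K$ is independent of $L$ and its length is nonincreasing in $L$.*

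*(b) Let $L<K$ and $\theta<\pi$. There is a planar behavior such that, for all $\gamma$ sufficiently close to one, the angle between $v_K$ and $\nabla U$ exceeds $\theta$ wherever $\nabla U\ne0$.*

Appendix C contains all proofs.

## 4 Discussion

**Q: Do these results contradict QHyer's theorems?**

**A:** No. Those theorems concern a memoryless actor on finite spaces and assume that the maximal Q-value has positive probability. Theorem 3.2 rules out a general progress guarantee for actors with history and continuous actions based only on an accurate critic and accurate regression.

**Q: Would a better backbone or another expectile level help?**

**A:** The actor already attains the population optimum, so Theorem 3.2 applies to any backbone that fits its losses exactly. In (5), $\tau$ changes the speed but not the direction. The required smallness of $\eta$ does depend on $\tau$.

**Q: When is the state–action critic safe?**

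**A:** Theorems 3.4 and 3.5 give sufficient conditions. It is also safe when the action coordinates are independent processes, and in particular when $d=1$. Then $A(1)$, $\Sigma$ and $C$ are diagonal with positive entries, by (B1) and (8) below. Example (4) shows that independence in a rotating frame is not enough.

**Q: What is lost by replacing RTG with a state–action value?**

**A:** For discounts near one, RTG conditioning always makes progress in this model. Averaging RTG over what the actor cannot see preserves the direction and can only increase the speed. Averaging over even one past action that the actor can see forfeits the guarantee. Among the tokens (1), $L=K$ is therefore the fastest choice that is always safe.

## 5 Conclusion

In a Gaussian point-mass model, a state–action critic and an actor with history can work against each other even when both are exact. Three steps of memory suffice for complete reversal. On nearly white data, an actor that captures the behavior's memory suffers a worst-case deflection of about $\epsilon\log T/\pi$. Giving the critic the actor's window and a long enough horizon restores progress.

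**Limitations and future work.** The analysis covers population optima, small steps and state-independent Gaussian behavior. It makes no claim about how often reversal occurs on benchmarks. If the window may be shorter than the behavior's memory, we locate the threshold constant only between $\pi^2/8$ and $\pi^2/2$.

## Impact Statement

This work is theoretical. It identifies a control failure that optimal training losses do not exclude, which supports testing history-conditioned policies in closed loop before deployment.

## References

- Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design.* Van Nostrand.
- Brandfonbrener, D., et al. (2022). When does return-conditioned supervised learning work for offline reinforcement learning? arXiv:2206.01079.
- Chen, L., et al. (2021). Decision Transformer: Reinforcement learning via sequence modeling. NeurIPS.
- de Haan, P., Jayaraman, D., and Levine, S. (2019). Causal confusion in imitation learning. NeurIPS.
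- Denisov, S. (2016). The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$. arXiv:1611.00267.
- Ghugare, R., Geist, M., Berseth, G., and Eysenbach, B. (2024). Closing the gap between TD learning and supervised learning: A generalisation point of view. arXiv:2401.11237.
- Lei, X., et al. (2025). Closing the gap between TD learning and supervised learning with Q-conditioned maximization. arXiv:2506.00795.
- Lei, X., Wang, J., Zhang, X., and Wang, D. (2026). QHyer: Q-conditioned hybrid attention-Mamba transformer for offline goal-conditioned RL. arXiv:2605.01862.
- Liu, Z., Yang, Y., Wang, R., Xu, P., and Zhou, D. (2025). How to provably improve return conditioned supervised learning? arXiv:2506.08463.
- Park, S., Frans, K., Eysenbach, B., and Levine, S. (2025). OGBench: Benchmarking offline goal-conditioned RL. ICLR.
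- Park, S., and Levine, S. (2026). Behavioral cloning mystery. arXiv:2610.07056.
- Swamy, G., Choudhury, S., Bagnell, J. A., and Wu, Z. S. (2022). Causal imitation learning under temporally correlated noise. ICML.
- Wen, C., et al. (2020). Fighting copycat agents in behavioral cloning from observation histories. NeurIPS.
- Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* 50.
- Wu, Y.-H., Wang, X., and Hamaya, M. (2023). Elastic Decision Transformer. NeurIPS.
- Zygmund, A. (1959). *Trigonometric Series.* Cambridge University Press.

## A Related Work

**Conditional Supervised Learning.** Brandfonbrener et al. (2022) show that return conditioning can fail under random transitions and can fail to stitch. They also note that conditioning on history can remove a desired action from the support. Ghugare et al. (2024) study state–goal pairs that no trajectory connects, and Wu et al. (2023) shorten the history to encourage stitching. Liu et al. (2025) show that an expectile prompt can fall outside the support of the returns. Lei et al. (2025) introduce the Q-conditioning scheme that QHyer extends. Our failure needs none of these obstructions, and it occurs on data where RTG conditioning with a long horizon makes progress.

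**History in Imitation Learning.** Causal confusion and copycat behavior are known hazards of conditioning on history (de Haan et al., 2019; Wen et al., 2020). Swamy et al. (2022) study confounding by temporally correlated noise. Park and Levine (2026) observe that history can lower the cloning loss while hurting performance. The observation that a policy extrapolates its own actions comes from this literature. We add its exact interaction with a value token and the sharp conditions for reversal.

**Analytical Tools.** The link between a filter's gain and phase is classical (Bode, 1945). So are the logarithmic growth of conjugate functions and the example $(1-z)^{ib}$ (see Zygmund, 1959). The planar case of Theorem 3.4(a) builds on these facts. General dimensions need a further argument because the filter's values do not commute. The fixed-point identity used for Theorem 3.4(c) is Bernstein's, as presented by Denisov (2016).

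## B Notation and Assumptions

The assumptions are those of Section 2. Matrix norms are operator norms, and $^*$ denotes conjugate transpose. Integrals over the circle use normalized arc length. We use three standard facts.

**(B1) Prediction filters.** The polynomial $A$ is characterized by $A_0=I$ and $\int AW\bar z^k=0$ for $1\le k\le K$. When the covariance of every finite block of actions is nonsingular, as it is here, $A(z)$ is invertible for $|z|\le1$ (Whittle, 1963). If $K$ is at least the order, then $W^{-1}=A^*\Sigma^{-1}A$ on the circle. For $\epsilon$-white behavior, every block covariance has eigenvalues in $[1-\epsilon,1+\epsilon]$, and hence so does the Schur complement $\Sigma$.

**(B2) Planar behaviors.** Identify a complex number with the real $2\times2$ matrix that multiplies by it, so that transposition becomes conjugation. A positive continuous function $w=\sum_jr_jz^j$ on the circle defines a behavior with $R_j=r_j$. The eigenvalues of $W(z)$ are $w(z)$ and $w(\bar z)$.

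Suppose $w=|B|^{-2}$, where $B$ is a polynomial of degree at most $T$ with $B(0)=1$ and no zeros in the closed disc. Then $\int Bw\bar z^k=\mathbf 1[k=0]$ for $k\ge0$. The behavior therefore has order at most $T$, with $A=B$ and $\Sigma=I$ for all $K\ge T$. Planar examples embed in higher dimensions by adding independent white coordinates.

**(B3) Lebesgue constants.** We have $\Lambda_K:=\int|z+\dots+z^K|=\frac4{\pi^2}\log K+O(1)$ (Zygmund, 1959).

**Lemma B.1.** *The token $Q^{(L)}$ is regular with $q=\nabla U$ and $Z_t=\mathbb E[S\mid\mathcal F_L]$, where $\mathcal F_L$ is the conditioning information in (1).*

*Proof.* Put $M=\mathbb E[|S|^2\mid\mathcal F_L]$ and $X=\mathbb E[e^{U(s+\eta S)-U(s)}\mid\mathcal F_L]$. Since $U$ and its derivatives are bounded,
$$X=1+\eta\nabla U^\top Z_t+O(\eta^2M),\qquad |X-1|=O(\eta\sqrt M).$$
Also, $X$ lies in a fixed compact subset of $(0,\infty)$. Hence $\log X=\eta\nabla U^\top Z_t+O(\eta^2M)$.

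Given a fixed finite set of actions, every $a_{t+j}$ is Gaussian with uniformly bounded covariance and regression coefficients. For finite $L$, the geometric tail of $J$ then gives $M=O(1+\sum_{j=0}^L|a_{t-j}|^2)$. For $L=\infty$, Jensen's inequality gives $\mathbb E[M^2\mid h_t]\le\mathbb E[|S|^4\mid h_t]$. In both cases $\mathbb E[M^2\mid h_t]$ is bounded on bounded sets of $h_t$. ∎

For $L=0$ we get $Z_t=Ca_t$, which is (3).

## C Proofs of Theoretical Results

### C.1 Proof of Theorem 3.1

**First, Hindsight Reweighting.** Fix $s$, $g$ and a window $h$ in a bounded set. In the first three steps, expectations are under the behavior given $h_t=h$, and all constants are uniform in $s$ and $h$.

In the data, $s_t$ is independent of the actions. By Bayes' rule, conditioning also on $(s_t,g)$ multiplies the law by
$$\omega=e^{U(s+\eta S)}\big/\mathbb E\,e^{U(s+\eta S)}.$$
This weight is bounded, and $\|\omega-1\|_2=O(\eta)$.

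Subtracting $c_\eta(s)$ from the token and dividing by $\eta$ does not change the action. We may therefore take the token to be $Y+\Delta+\delta\zeta$, where $Y=q(s)^\top Z_t$ and $\|\Delta\|_2=O(\eta)$.

**Second, the Expectile.** Let $\chi(x)=\tau\max(x,0)+(1-\tau)\min(x,0)$. The expectile $y_\eta$ is the zero of
$$\psi(y)=\mathbb E\big[\omega\,\chi(Y+\Delta+\delta\zeta-y)\big].$$
If $\omega=1$ and $\Delta=0$, the zero is $y_0=\mathbb EY+\kappa_\tau\sigma$, where $\sigma^2=\operatorname{Var}Y+\delta^2$. Since $\chi$ is 1-Lipschitz, Cauchy–Schwarz gives $\psi(y_0)=O(\eta)$. The function $\psi$ decreases at rate at least $1-\tau$, so $y_\eta=y_0+O(\eta)$.

**Third, the Action.** Let $k$ be the $\mathcal N(0,\delta^2)$ density, which is bounded and Lipschitz. The actor plays
$$\frac{\mathbb E[a_t\,\omega\,k(y_\eta-Y-\Delta)]}{\mathbb E[\omega\,k(y_\eta-Y-\Delta)]}=\frac{\mathbb E[a_t\,k(y_0-Y)]}{\mathbb E[k(y_0-Y)]}+O(\eta).$$
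This uses the fact that the last denominator, $e^{-\kappa_\tau^2/2}/(\sqrt{2\pi}\sigma)$, is bounded below. The last ratio is the Gaussian regression of $a_t$ on $Y+\delta\zeta$, evaluated at $y_0$. It equals $\mathbb E[a_t\mid h]+u(s)$, where $u=A(1)v_K$. The rollout therefore satisfies
$$\sum_{j=0}^KA_ja_{t-j}=u(s_t)+O(\eta) \tag{6}$$
as long as its window stays in the bounded set.

**Finally, the Rollout.** By (B1), $A(z)^{-1}=\sum_j\Psi_jz^j$ with $\sum_j\|\Psi_j\|<\infty$. Put $b=(1+\max|u|)\sum_j\|\Psi_j\|$. Take $\eta$ so small that the error in (6) is at most 1 whenever every action in the window has norm at most $b$. Inverting (6) from the zero initial window shows by induction that $|a_t|\le b$ for all $t$.

Now sum (6) over $t_0\le t<t_1$, where $t_1-t_0\le H/\eta$. The left side is $A(1)\sum_ta_t+O(1)$. Lifting the states to $\mathbb R^d$, we obtain
$$s_{t_1}-s_{t_0}=\eta\sum_{t=t_0}^{t_1-1}v_K(s_t)+O(\eta).$$
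Because $v_K$ is Lipschitz, the solution of the differential equation, sampled at multiples of $\eta$, satisfies the same relation. The discrete Gronwall inequality completes the proof. ∎

### C.2 Proof of Theorem 3.5

We prove this theorem next because Theorem 3.2 uses it.

**First, the Direction for $L\ge K$.** The residual $\xi_t$ is $\mathcal F_L$-measurable. Hence
$$\mathbb E[Z_t\xi_t^\top]=\mathbb E[S\xi_t^\top]=\sum_{j\ge0}\gamma^j\mathbb E[a_{t+j}\xi_t^\top]=:D.$$
The numerator of (5) is therefore $A(1)^{-1}D^\top\nabla U$ for every $L\ge K$. The variance in the denominator is nondecreasing in $L$, by the law of total variance.

**Second, a Positivity Identity.** Since $\mathbb E[a_{t-j}\xi_t^\top]=0$ for $1\le j\le K$, multiplying the two series gives
$$A(\gamma)D=\sum_{n\ge0}\gamma^n\mathbb E[\xi_{t+n}\xi_t^\top]=:F. \tag{7}$$
By stationarity,
$$F+F^\top=\Sigma+(1-\gamma^2)\operatorname{Cov}\Big(\sum_{n\ge0}\gamma^n\xi_{t+n}\Big)\succeq\Sigma. \tag{8}$$

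**Third, Progress.** Since $W$ is bounded, $\sum_j\gamma^ja_{t+j}$ has variance $O(1/(1-\gamma))$. Thus $\|D\|=O((1-\gamma)^{-1/2})$. As $A(1)-A(\gamma)=O(1-\gamma)$, equation (7) gives $A(1)D=F+O(\sqrt{1-\gamma})$. With $y=A(1)^{-\top}\nabla U$,
$$\nabla U^\top A(1)^{-1}D^\top\nabla U=y^\top A(1)Dy\ge\tfrac12y^\top\Sigma y-O(\sqrt{1-\gamma})\,|y|^2.$$
For $\gamma$ near one, this is positive for all $y\neq0$. If $K=0$, then $A\equiv I$ and there is no error term. This proves (a).

**Finally, the Case $L<K$.** For a complex $\alpha$ with $|\alpha|<1$, put
$$f(z)=\frac{\alpha+cz}{1+\bar\alpha cz},\qquad c=\frac{\bar\alpha-\alpha}{1-\bar\alpha^2}.$$
The number $c$ is the image of $\bar\alpha$ under a disc automorphism, so $|c|<1$. Hence $|f|<1$ on the closed disc. Also $f(0)=\alpha$ and $f(1)=\bar\alpha$. Define
$$\sum_{j\ge0}r_jz^j=\frac1{1-z^Kf(z^K)},\qquad r_{-j}=\bar r_j.$$
Then $w=(1-|f(z^K)|^2)/|1-z^Kf(z^K)|^2$ is positive, so (B2) gives a behavior.

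Here $r_0=1$, $r_K=\alpha$, and $r_j=0$ for $0<j<K$. The normal equations give $A(z)=1-\alpha z^K$ and $\Sigma=(1-|\alpha|^2)I$. Since $L<K$, the actions $a_{t-L},\dots,a_t$ are independent. Thus $Z_t$ equals $Ca_t$ plus a function of $h_t$, where $C=1/(1-\gamma^Kf(\gamma^K))$. By (5), $v_K$ is a positive multiple of
$$\frac{\bar C}{1-\alpha}\nabla U\ \longrightarrow\ \frac{\nabla U}{(1-\alpha)^2}\qquad(\gamma\to1).$$
The argument of $1-\alpha$ takes every value in $(-\pi/2,\pi/2)$. Choosing it with absolute value above $\theta/2$ proves (b). ∎

### C.3 Proofs of Theorem 3.2 and Corollary 3.3

**First, Reversal.** By (B2), the behavior (4) has $R_0=r_0I$. For $K\ge3$ it has $\Sigma=I$ and $A(1)=-I/8$. So $v_0$ is a positive multiple of $q$, and $v_K$ is a negative multiple of $q$. This proves Theorem 3.2(a).

**Second, Success without Memory.** Pick $u'\in(u^\star,U(g))$. By Theorem 3.5(a) with $K=L=0$, the quantity $\nabla U^\top v_0$ has a positive minimum on the compact set $\{U(s_0)\le U\le u'\}$. The flow of $v_0$ therefore reaches level $u'$ in finite time. By Theorem 3.1, the rollout reaches level $u^\star$ in $O(1/\eta)$ steps.

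**Third, Failure with Memory.** Along the flow of $v_K$, the function $U$ is nonincreasing, and it strictly decreases on the level $U(s_0)$. The time-one map thus sends the compact set $\mathcal X=\{U\le U(s_0)\}$ into $\{U\le U(s_0)-c\}$ for some $c>0$.

Apply Theorem 3.1 to successive blocks of $\lceil1/\eta\rceil$ steps. For small $\eta$, a block that starts in $\mathcal X$ also ends in $\mathcal X$. Throughout the block, $U\le U(s_0)+O(\eta)<u^\star$. This proves Theorem 3.2(b).

**Finally, the Corollary.** Let the first behavior have filter $(1-\lambda z^n)^3$. Its covariances vanish for $0<|j|<n$. Let the second be white noise with the same $R_0$. For $K\ge3n$, the velocity is a negative multiple of $q$ on the first behavior and a positive multiple on the second. No slope gives $\nabla U^\top v_K>0$ on both.

Given $J<n$, a sample has the same law under the two behaviors. Since $\Pr(J\ge n)=\gamma^n$, the laws of $N$ samples are within total variation $N\gamma^n$. The two success probabilities therefore sum to at most $1+N\gamma^n$. ∎

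### C.4 Proof of Theorem 3.4

Throughout, $\epsilon$ is small. The constants in the first four steps are absolute.

**First, a Local Estimate.** Let $G=\sum_{j\ge0}G_jz^j$ be analytic and invertible near the closed disc. Suppose that $G^*G=I+E$ on the circle, with $\|E\|\le\epsilon/(1-\epsilon)$. We claim that, for every complex unit vector $x$,
$$\|G_1\|=O(\epsilon),\qquad |x^*G_0^*G_1x|\le\frac{2\epsilon}{\pi}+O(\epsilon^2). \tag{9}$$

On the circle, $Gx=(G^{-1})^*x+(G^{-1})^*Ex$. The first term has no positive frequencies, and the second has norm $O(\epsilon)$. Parseval's identity gives
$$\sum_{j\ge1}|G_jx|^2=O(\epsilon^2),$$
which proves the first bound.

The coefficient of $z$ in the real function $x^*Ex$ is $\sum_{j\ge0}x^*G_j^*G_{j+1}x$. Its modulus is at most $\frac2\pi\cdot\frac{\epsilon}{1-\epsilon}$, because $|\cos|$ has mean $2/\pi$. By Cauchy–Schwarz, the terms with $j\ge1$ total $O(\epsilon^2)$. This proves the second bound.

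**Second, Rotation along the Radius.** Take an $\epsilon$-white behavior of order at most $T$, and let $B=\Sigma^{-1/2}A$ with $K=T$. By (B1), $B^*B=W^{-1}$ on the circle. The maximum principle for $B$ and $B^{-1}$ shows that all singular values of $B$ are $1+O(\epsilon)$ throughout the disc.

Apply (9) to $B$ composed with disc automorphisms. For $|z|<1$ and real $r\in[0,1)$, we get
$$\|B'(z)\|=\frac{O(\epsilon)}{1-|z|^2},\qquad \big\|\operatorname{skew}\big(B(r)^\top B'(r)\big)\big\|\le\frac{2\epsilon/\pi+O(\epsilon^2)}{1-r^2}. \tag{10}$$
Here $\operatorname{skew}M=(M-M^\top)/2$, whose norm for real $M$ is $\max_{|x|=1}|\operatorname{Im}x^*Mx|$.

Write the polar decomposition $B(r)=V(r)P(r)$. Then $P=I+O(\epsilon)$, $V(0)=I$, and $\Omega=V^\top V'$ is skew-symmetric. Differentiating gives
$$B^\top B'=P\Omega P+PP'=\Omega+P'+O\big(\epsilon(\|\Omega\|+\|P'\|)\big).$$
Taking symmetric and skew parts shows that $\|\Omega\|+\|P'\|=O(\|B'\|)$. Then (10) yields
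$$\|\Omega(r)\|\le\frac{2\epsilon/\pi+O(\epsilon^2)}{1-r^2}.$$
Put $r_T=1-1/T$. Since $\int_0^{r_T}(1-r^2)^{-1}dr\le\frac12\log2T$, the matrix $V(r_T)^\top$ turns every vector by an angle of at most $(\epsilon/\pi+O(\epsilon^2))\log2T$.

**Third, Reaching the Boundary.** By (10), $\|B'\|=O(\epsilon T)$ on $|z|=r_T$. The polynomial $B'$ has degree at most $T-1$. The maximum principle for $z^{-(T-1)}B'(z)$ on $|z|\ge r_T$ extends this bound to $r_T\le|z|\le1$, at the cost of a factor $r_T^{-(T-1)}\le e$. Hence $B(1)=V(r_T)+O(\epsilon)$.

Now $v_T$ points along $B(1)^{-1}\Sigma^{1/2}q=V(r_T)^\top q+O(\epsilon|q|)$, and $v_0$ points along $R_0q=q+O(\epsilon|q|)$. Since no angle exceeds $\pi$,
$$\Theta_d(\epsilon,T)\le\min\{\pi,\epsilon\log T/\pi\}+O(\epsilon).$$

**Fourth, a Matching Behavior.** Put $b=(\epsilon-2\epsilon^2)/\pi$ and $\ell=2\log(1/\epsilon)$. If $T\le\ell$, the lower bound in (a) is trivial. Otherwise, for $0\le\rho\le1-\ell/T$, define
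$$f(z)=(1-\rho z)^{ib}=\sum_{j\ge0}f_jz^j,\qquad B(z)=\sum_{j\ge0}f_jz^{\min(j,T)}.$$
Then $B$ has degree at most $T$, with $B(0)=1$ and $B(1)=e^{ib\log(1-\rho)}$. For $j\ge1$,
$$|f_j|=\frac{b\rho^j}{j}\prod_{k=1}^{j-1}\sqrt{1+b^2/k^2}\le\frac{2b\rho^j}{j}.$$
On the closed disc, it follows that
$$|B-f|\le\frac{4b\rho^T}{T(1-\rho)}\le4b\epsilon^2.$$

We also have $|\arg(1-\rho z)|<\pi/2$, so $e^{-\pi b}\le|f|^{-2}\le e^{\pi b}$. Here $e^{-\pi b}\ge1-\epsilon+2\epsilon^2$ and $e^{\pi b}=1+\epsilon-\frac32\epsilon^2+O(\epsilon^3)$. Thus $B$ has no zeros in the closed disc, and $1-\epsilon\le|B|^{-2}\le1+\epsilon$.

By (B2), $w=|B|^{-2}$ defines an $\epsilon$-white behavior of order at most $T$. On it, the direction of $v_T$ is that of $v_0$ rotated by $b\log\frac1{1-\rho}$. As $\rho$ varies, this angle covers $[0,b\log(T/\ell)]$. Therefore
$$\Theta_d(\epsilon,T)\ge\min\{\pi,b\log(T/\ell)\}\ge\min\{\pi,\epsilon\log T/\pi\}-O(\epsilon\log\ell).$$
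This proves (a).

**Fifth, the Threshold.** We have $\|R_0-I\|\le\epsilon$, and $\|R_j\|\le\epsilon$ for $j\ne0$. For fixed $\gamma$, (3) then gives $C=I+O(\epsilon)$. So $v_0$ is within angle $O(\epsilon)$ of $\nabla U$. The worst-case angle between $v_T$ and $\nabla U$ thus obeys the formula in (a), and it crosses $\pi/2$ at $\epsilon\log T=\pi^2/2+o(1)$. This proves (b).

**Finally, Arbitrary Order.** The case $K=0$ is covered by Theorem 3.5(a). For $K\ge1$, let $\Pi$ be the Fourier projection onto frequencies $1,\dots,K$. By (B1),
$$A-I=-\Pi[A(W-I)].$$
Taking supremum norms on the circle gives $\|A-I\|_\infty\le\epsilon\Lambda_K(1+\|A-I\|_\infty)$.

If $\epsilon\log K\le c<\pi^2/8$, then (B3) bounds $\epsilon\Lambda_K$ by a constant below $1/2$ for small $\epsilon$. Hence $\|A(1)-I\|\le1-c'$ for some $c'>0$ depending only on $c$. For a real unit vector $x$ and $y=A(1)^{-1}x$,
$$x^\top A(1)^{-1}x=y^\top A(1)y\ge c'|y|^2\ge c'/4.$$
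Also $\|A(1)^{-1}\|\le1/c'$ and $\Sigma C^\top=I+O(\epsilon)$. It follows that $x^\top A(1)^{-1}\Sigma C^\top x>0$ for small $\epsilon$, which proves (c). ∎
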